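# Nearly Tight Conditional Limits on Staleness Minimization in Range-Limited UAV-Enabled Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning with an unmanned aerial vehicle (UAV) as the server, each of $M$ devices must be served at least once every $S$ slots. The existing convergence guarantee deteriorates with $S^2$, so we ask how small an efficient design algorithm can make $S$. The UAV flies at a fixed altitude with bounded speed and acceleration, and serves devices within a horizontal range $\rho$. We assume that it moves at most $\rho$ per slot and that the layout has diameter at least $4\rho$. We prove that no polynomial-time algorithm approximates the smallest feasible staleness bound within a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For every fixed $\epsilon\in(0,1)$, none achieves the factor $(\log M)^{1-\epsilon}$, unless NP has randomized quasi-polynomial-time algorithms. Here the running time may also be polynomial in the number of slots. Within such a running time, we achieve the factor $O(\log(2+\min\{M,\Gamma\}))$, where $\Gamma$ is the turning radius at full speed divided by $\rho$. The lower bounds extend to the planar double-integrator and Dubins traveling salesman problems and to covering points by lines.

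## I. Introduction

Federated learning (FL) trains a common model on data that remain on edge devices. When the devices are far apart, weak links limit the quality of aggregation. A parameter server carried by a UAV (UAV-PS) can shorten these links, but the devices must then wait for its visits.

Zhai, Yuan, Wang and Yang [1] proposed a UAV-enabled asynchronous FL (UAV-AFL) framework, in which the server updates the model as gradients arrive. They control asynchrony by a staleness bound $S$, whose square enters their convergence bound. For a given $S$, they seek a locally optimal trajectory and device selection under speed, acceleration and computing-time constraints. Each iteration of their algorithm takes time polynomial in the numbers of devices and slots. This leaves open whether a better algorithm could always reach a staleness close to the physical minimum.

Without an acceleration limit, route design for a mobile server resembles the traveling salesman problem (TSP) [2]. Constant-factor approximations are then available, even when it suffices to come within a fixed range of each target [3]. Much less is known with an acceleration limit. Savla, Bullo and Frazzoli [4] studied the TSP for a double integrator. They obtained constant-factor algorithms for uniformly random targets and raised the prospect of polynomial-time approximation in general. NP-hardness is known for a discrete acceleration model [5] and for Dubins vehicles, which have constant speed and bounded curvature [6]. For the related objective of total turning angle, an $O(\log M)$-approximation is known [7].

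Our lower bound passes through the problem of covering planar points by the fewest lines. That problem is APX-hard, and the greedy algorithm can lose a logarithmic factor on it [8], [9]. Kumar, Arya and Ramesh [8] proved nearly logarithmic hardness for abstract set systems in which two sets share at most one element, but their argument does not realize the sets as lines. To our knowledge, no superconstant hardness has been published for line covering or for the tour problems of [4]–[6].

The contributions are as follows.

- We prove that staleness minimization with a limited communication range admits no $(\log M)^{1-\epsilon}$-approximation, unless NP has randomized quasi-polynomial-time algorithms. Under a per-slot cap on the aggregation error, the corresponding factor for the coefficient in the convergence bound of [1] is $(\log M)^{2-\epsilon}$.
- We give an algorithm with ratio $O(\log(2+\min\{M,\Gamma\}))$ under the two assumptions of Section II-C. The exponent of the logarithm is therefore optimal, subject to the same complexity hypothesis. The ratio is constant when $\Gamma$ is bounded, so the acceleration limit causes the superconstant hardness.
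- We obtain the same lower bound and an $O(\log M)$-approximation for the planar double-integrator TSP. The lower bound also holds for the Dubins TSP and for line covering.

Several ingredients come from earlier work. The starting point is the hardness of hypergraph vertex cover [10], amplified by the standard self-composition of monotone formulas. Projected grids and their random subsets were used for lower bounds on $\epsilon$-nets in [11]–[13]. Removing correlations by revealing a random sample is the pinning method [14], which Kozma and Samotij [15] developed for hypergraphs of large degree. Our additions are a random labeling that encodes an arbitrary hypergraph in the diagonals of a grid, a quadratic lifting that removes all other collinear triples, and the two reductions between flight and covering.

*Notations:* We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy use natural logarithms. The least number of lines covering a finite set $P\subset\mathbb R^2$ is $\mathrm{lc}(P)$. The least number of vertices meeting all edges of a hypergraph $\mathcal H$ is $\mathrm{vc}(\mathcal H)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

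## II. System Model

### A. UAV-Assisted Communication System

Device $m\in[M]$ is located at $\mathbf w_m\in\mathbb R^2$ and needs $c_m$ slots to compute a gradient. A slot lasts $\delta_t$. The UAV-PS flies at altitude $H$, with horizontal position $\mathbf q(k)$ in slot $k\ge0$. Its velocity $\mathbf v(k)=(\mathbf q(k+1)-\mathbf q(k))/\delta_t$ satisfies
$$\|\mathbf v(k)\|\le v_{\max},\qquad \|\mathbf v(k+1)-\mathbf v(k)\|\le a_{\max}\delta_t. \tag{1}$$

Let $a_m(k)\in\{0,1\}$ indicate that device $m$ is selected in slot $k$, and let $\mathcal M_k$ be the selected set. The system model of [1] permits selection only over a line-of-sight link. We represent the availability of this link by a range $\rho$:
$$a_m(k)=1\ \Longrightarrow\ \|\mathbf q(k)-\mathbf w_m\|\le\rho. \tag{2}$$
The disc in (2) is our modeling choice. Corollary 1 treats a cap on the aggregation error in its place.

### B. Federated Learning System

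A selected device uploads its gradient, receives the updated model and starts a new computation. The staleness and computing-time constraints are
$$\sum_{j=k}^{k+S-1}a_m(j)\ge1,\qquad \sum_{j=k}^{k+c_m}a_m(j)\le1,\qquad\forall m,k. \tag{3}$$

In [1, Proposition 2], both the contraction factor and the additive error of slot $k$ increase with
$$g(k)=18S^2+24\Big(1-\frac{|\mathcal M_k|}{M}\Big)^2+18S\sum_{j=k-S}^{k}e(j), \tag{4}$$
where the aggregation error factor is
$$e(k)=|\mathcal M_k|-\frac{\big(\sum_{m\in\mathcal M_k}|h_m(k)|b_m(k)\big)^2}{\sum_{m\in\mathcal M_k}|h_m(k)|^2b_m(k)^2+\sigma^2/2}.$$
Here $|h_m(k)|^2=g_0/(H^2+\|\mathbf q(k)-\mathbf w_m\|^2)$ is the channel gain and $\sigma^2$ is the noise power. The transmit amplitudes satisfy $b_m(k)^2\le P_0/2$. We use (4) only as a design objective.

### C. Problem Formulation

A *schedule* is a sequence of positions and selections. The quantity of interest is
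$$S^\star=\min\{S:\ \text{some schedule satisfies (1)–(3)}\}.$$
All input numbers are rational. Put
$$\Delta=\max_{m,m'}\|\mathbf w_m-\mathbf w_{m'}\|,\qquad \Gamma=\frac{v_{\max}^2}{a_{\max}\rho}.$$

**Assumption 1** (Short slots). $v_{\max}\delta_t\le\rho$.

**Assumption 2** (Wide service area). $\Delta\ge4\rho$.

The first assumption says that the slots resolve motion at the scale of the range. The second excludes layouts that can almost be served by hovering.

An *$\alpha$-approximation* returns a number in $[S^\star,\alpha S^\star]$, with probability at least $2/3$ if it is randomized. We call it *efficient* if its running time is polynomial in the input length and in $S^\star$. This allows time polynomial in the number of slots of a service cycle.

The following fact is used throughout. Define
$$T(R)=R/v_{\max}+\sqrt{R/a_{\max}}.$$

**Lemma 1.** Let $\gamma$ be a function on an interval of length $R$ such that $\gamma'$ is $O(1)$ and is $O(1/R)$-Lipschitz. In continuous time, its graph can be flown from rest to rest in time $O(T(R))$, within the speed and acceleration limits. Sampling any flight within these limits at multiples of $\delta_t$ gives positions satisfying (1).

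*Proof.* Let the abscissa advance by $R(3s^2-2s^3)$, where $s=t/T_0\in[0,1]$. The speed is $O(R/T_0)$ and the acceleration is $O(R/T_0^2)$. A sufficiently large constant multiple $T_0$ of $T(R)$ meets both limits. Each sampled velocity is an average of the continuous velocity over one slot, which gives (1). ∎

In particular, a straight move of length $R$ takes time $O(T(R))$.

## III. Hardness Analysis

We first encode line covering in a device layout. We then encode hypergraph vertex cover in line covering.

### A. From Line Covering to Staleness

Let $G\ge32$ be a multiple of $4$, and let $P\subseteq[G]^2$ be a nonempty set with distinct abscissas. Place a device at
$$(i+G^{-7}x,\ G^{-10}y)\qquad\text{for every } i\in[G^2],\ (x,y)\in P, \tag{5}$$
and set
$$a_{\max}=1,\quad v_{\max}=G,\quad \rho=G^{-12},\quad \delta_t=G^{-13},\quad c_m=1. \tag{6}$$
The layout is a row of small, flattened copies of $P$. Slowing down at every copy is expensive, while a fast crossing of a copy serves only collinear devices.

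**Proposition 1.** The instance (5)–(6) satisfies Assumptions 1 and 2, and
$$\tfrac18\,G\,\mathrm{lc}(P)\le S^\star\delta_t\le O(G\,\mathrm{lc}(P)).$$
Moreover, $G^2\le M\le G^3$, and both $S^\star$ and $\Gamma$ are bounded by polynomials in $M$.

*Proof.* See Appendix A. ∎

### B. From Hypergraphs to Line Covering

Let $\mathcal H$ be a hypergraph on $[n]$ with at least one edge, in which every edge has $r\ge2$ vertices. Set
$$d=\lceil\log_2r\rceil+2,\quad J=2^{d-1},\quad A=nJ,\quad N=A^{9J},\quad \Lambda=N^{d-1}/n.$$
A *diagonal* is a line in $\mathbb R^d$ that contains a point of $[N]^d$ and has a direction in $\{\pm1\}^d$. Each grid point lies on exactly $J$ diagonals, and $2r\le J<4r$. The construction has four steps.

1. *Labeling:* Give each diagonal $\ell$ an independent label $Y_\ell$ with law $\pi$, where $\pi(u)=1/A$ for $u\in[n]$ and $\pi(0)=1-1/J$.
2. *Thinning:* Keep a grid point if the labels of its diagonals include all vertices of some edge of $\mathcal H$.
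3. *Lifting:* Apply $\Phi(\mathbf x)=(\mathbf x,\ x_2^2-x_1^2,\dots,x_d^2-x_1^2)\in\mathbb Z^{2d-1}$.
4. *Projection:* With $B=9N^4$, apply $\Psi(\mathbf z)=\big(\sum_iB^iz_i,\ \sum_jB^{2dj}z_j\big)$.

Let $P$ be the image of the kept points.

**Proposition 2.** The set $P$ can be built in randomized time $n^{O(r\log^2r)}$. It has distinct abscissas and, after translation, lies in $[G]^2$ for some $G=n^{O(r\log^2r)}$ depending only on $n$ and $r$. With probability at least $9/10$,
$$\tfrac1{64}\,\Lambda\,\mathrm{vc}(\mathcal H)\le\mathrm{lc}(P)\le2d\,\Lambda\,\mathrm{vc}(\mathcal H). \tag{7}$$

*Proof.* See Appendix B. ∎

For the upper bound in (7), one takes the diagonals whose labels belong to a minimum vertex cover. The lower bound is harder because a line cover may depend on the entire labeling. We show that revealing a sparse random sample of its decisions makes the decisions at a typical grid point nearly independent. Their marginal laws then determine a vertex cover.

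### C. The Lower Bound

We use the following result of Dinur, Guruswami, Khot and Regev.

**Lemma 2** ([10]). Fix an integer $r_0\ge3$ and $\epsilon'\in(0,1)$. Given an $r_0$-uniform hypergraph $\mathcal H$ and a number $\tau>0$, it is NP-hard to distinguish $\mathrm{vc}(\mathcal H)\le\tau$ from $\mathrm{vc}(\mathcal H)\ge(r_0-1-\epsilon')\tau$.

**Theorem 1.** Consider instances that satisfy Assumptions 1 and 2, with $c_m=1$ and with $S^\star$ and $\Gamma$ polynomially bounded in $M$.

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no efficient constant-factor approximation of $S^\star$.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, there is no efficient $(\log M)^{1-\epsilon}$-approximation for any fixed $\epsilon\in(0,1)$.

*Proof.* Take an instance of Lemma 2 with $n_0$ vertices and $\epsilon'=1/2$. Its gap is at least $r_0/2$.

Let $\mathcal H_1=\mathcal H$. Define $\mathcal H_{t+1}$ on $[n_0]\times[n_0]^t$ to have all edges $\bigcup_{u\in E}(\{u\}\times E_u)$, where $E$ is an edge of $\mathcal H$ and each $E_u$ is an edge of $\mathcal H_t$. A set covers $\mathcal H_{t+1}$ exactly when the vertices $u$ whose sections cover $\mathcal H_t$ form a cover of $\mathcal H$. Hence $\mathrm{vc}(\mathcal H_t)=\mathrm{vc}(\mathcal H)^t$. The edges of $\mathcal H_t$ have size $r=r_0^t$.

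Apply Propositions 2 and 1 to $\mathcal H_t$, enlarging $G$ to a multiple of $4$. With probability at least $9/10$, the two cases give values of $S^\star$ on opposite sides of known thresholds. The ratio of these thresholds is
$$\Omega\big((r_0/2)^t/\log r\big). \tag{8}$$
The construction time and $M$ are at most $\exp(O(r\log^2r\cdot t\log n_0))$. The error probability of an approximation algorithm can be reduced by taking the median of repeated runs.

For part 1, take $t=1$ and a large constant $r_0$. The reduction is then polynomial, and (8) exceeds any prescribed constant.

For part 2, fix $r_0\ge2^{4/\epsilon}$ and take the least $t\ge1$ with $r\ge(\log n_0)^{4/\epsilon}$. The reduction is quasi-polynomial. For large $n_0$ we have $\log M\le r^{1+\epsilon/2}$, so $(\log M)^{1-\epsilon}\le r^{1-\epsilon/2}$. The gap (8) is $\Omega(r^{1-\epsilon/4}/\log r)$, which is larger. ∎

**Corollary 1.** Fix $H,g_0,P_0,\sigma>0$. Treat the transmit amplitudes as design variables, and replace (2) by the cap
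$$e(k)\le\eta:=\Big(1+\frac{g_0P_0}{(H^2+\rho^2)\sigma^2}\Big)^{-1},\qquad\forall k.$$
Then Theorem 1 still holds. Under the hypothesis of its second part, the least value of $\sup_{k\ge S}g(k)$ over all feasible bounds $S$ and designs has no efficient $(\log M)^{2-\epsilon}$-approximation.

*Proof.* Put $s_m=|h_m(k)|b_m(k)$. For each selected $m$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{i\in\mathcal M_k}s_i\Big)^2\le\Big(|\mathcal M_k|-1+\frac{s_m^2}{s_m^2+\sigma^2/2}\Big)\Big(\sum_{i\in\mathcal M_k}s_i^2+\frac{\sigma^2}2\Big).$$
Thus $e(k)\ge(1+2s_m^2/\sigma^2)^{-1}$, and the cap implies (2).

In (5), distinct devices are more than $2\rho$ apart. A schedule satisfying (2) therefore selects at most one device per slot, and it meets the cap at full power. Hence $S^\star$ is unchanged on these instances.

Finally, $0\le e(k)<1$ gives $18S^2\le g(k)\le78S^2$. An $\alpha$-approximation of the stated objective thus yields an $O(\sqrt\alpha)$-approximation of $S^\star$. ∎

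**Remark 1.** In [1], $S$ is prescribed, the horizon $K$ is finite, and the UAV-PS starts and ends at a dispatch point. The lower bound in Proposition 1 needs only one window of $S$ slots. The schedule giving its upper bound returns to the origin in every period. It can idle there during a final incomplete period, which at most doubles its staleness. The gap therefore persists with the origin as dispatch point and any horizon $K\ge S$.

## IV. System Optimization

We now give an algorithm that nearly matches Theorem 1. Choose the time unit so that $\delta_t=1$.

### A. Problem Transform via Multiscale Covering

Set $R_i=4^i\rho$ and $t_i=\sqrt{R_i/a_{\max}}=2^it_0$. Let $i_*\ge0$ be the least integer with
$$R_{i_*}\ge\min\{\Delta,\ v_{\max}^2/a_{\max}\}.$$
For $0\le i\le i_*$, partition the plane into nested half-open grid squares of side $R_i$. Only squares containing a device are retained. Squares of level $0$ are *cells*, and those of level $i_*$ are *top squares*.

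A *pass* is a discrete description of one crossing of a square. At level $0$, it is a stop at the center of a cell, and it covers that cell.

In a square $Q$ of level $i\ge1$, let $x_0,\dots,x_{4^i}$ be the abscissas of the cell boundaries. A horizontal pass is a sequence $y_0,\dots,y_{4^i}\in4^{-i}\rho\,\mathbb Z$, all within $5R_i$ of the ordinate of the center of $Q$, such that
$$|y_{j+1}-y_j|\le3\rho,\qquad|y_{j+1}-2y_j+y_{j-1}|\le3\rho^2/R_i. \tag{9}$$
It covers each cell of $Q$ whose lower left corner $(x_j,y)$ satisfies $|y-y_j|\le10\rho$. Vertical passes are defined by exchanging the coordinates.

**Proposition 3.** Under Assumption 1, suppose that $i_*\ge1$. A pass of level $i$ can be executed in $O(t_i)$ slots, starting and ending at rest at the center of its square. Every device in a covered cell is within range in at least one of these slots.

*Proof.* See Appendix C. ∎

### B. Linear Programming Relaxation

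Small passes are cheap, but the UAV-PS must also travel to their squares. We use a variable $\xi_p\ge0$ for each pass $p$ and a variable $z_Q\ge0$ for entering each non-top square $Q$. With $i(\cdot)$ denoting the level, consider
$$\begin{aligned}\min\quad&\sum_pt_{i(p)}\xi_p+\sum_Qt_{i(Q)}z_Q\\ \text{s.t.}\quad&\sum_{p\text{ covers }Q_0}\xi_p\ge1&&\text{for every cell }Q_0,\\ &z_Q+\sum_{\substack{p\text{ covers }Q_0\\ i(p)>i(Q)}}\xi_p\ge1&&\text{for every cell }Q_0\text{ and non-top }Q\supseteq Q_0.\end{aligned}\tag{10}$$
The last constraint requires that $Q$ be entered unless the cell is served at a larger scale.

**Proposition 4.** Under Assumptions 1 and 2, we have $S^\star>\max_mc_m$ and $\Delta/\rho\le2S^\star$. A closed tour of the centers of the top squares, of at most twice the minimum length, can be flown in $O(S^\star)$ slots with a stop at each center. If $i_*\ge1$, the value of (10) is $O(S^\star)$.

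*Proof.* See Appendix D. ∎

### C. Overall Algorithm and Complexity Analysis

**Algorithm 1: Multiscale covering**

1. Compute a tour of the centers of the top squares by doubling a minimum spanning tree and shortcutting. If $i_*=0$, open every cell, choose its pass, and go to step 5.
2. Solve (10).
3. Open all top squares. Recursively open a square $Q$ if its parent is open and $z_Q\ge1/2$.
4. Among passes in open squares, repeatedly choose one with the most newly covered cells per unit cost $t_{i(p)}$, until all cells are covered.
5. Follow the tour. Inside each top square, traverse the centers of the open squares depth first and execute the chosen passes.
6. Hover, if necessary, until the period exceeds $\max_mc_m$. Select each device in one slot of the period in which it is within range, and repeat periodically.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 is deterministic and efficient. It returns a periodic schedule satisfying (1)–(3) with
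$$S=O\big(\log(2+\min\{M,\Gamma\})\big)\,S^\star.$$

*Proof.* Step 6 ensures (3), with $S$ equal to the period. If $i_*=0$, the bound follows from Proposition 4. Assume that $i_*\ge1$.

Consider a cell. If all squares containing it are open, passes in open squares cover it with total weight at least $1$. Otherwise, the largest unopened square $Q$ containing it has $z_Q<1/2$. Passes at higher levels, which lie in open squares, then cover it with weight at least $1/2$. Thus $2\xi$, restricted to open squares, is a fractional cover of cost $O(S^\star)$.

Chvátal's theorem [16] states that greedy weighted set cover costs at most $1+\ln s$ times any fractional cover, where $s$ is the largest set size. Here
$$s\le\min\{M,\ 21\cdot4^{i_*}\}\le\min\{M,\ 84\Gamma\}.$$
By Proposition 3, the chosen passes take the claimed time. Moving between an open non-top square $Q$ and its parent takes $O(t_{i(Q)})$ slots. Since $z_Q\ge1/2$, these moves take $O(S^\star)$ slots in total. Proposition 4 bounds the remaining flight and hovering times.

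It remains to bound the running time. The passes of one orientation in one square are the source-to-sink paths of an acyclic graph with states $(j,y_j,y_{j+1})$. This graph has size polynomial in $4^{i_*}<4\Delta/\rho\le8S^\star$. Whether a pass covers a given cell depends on a single layer of the graph. By path decomposition, (10) is therefore equivalent to a linear program of polynomial size in flow variables. Dividing its objective by $t_0$ makes all coefficients rational. Each greedy step is a longest-path computation in these acyclic graphs. ∎

**Remark 2.** The hard instances have a turning radius much larger than the range. Theorem 2 shows that this is necessary for superconstant hardness. For the speed and acceleration simulated in [1], the turning radius is about $167$ m. Ranges of that order fall in the constant-factor regime.

## V. Extension to Tour Problems

The planar double-integrator TSP asks for the least period of a continuous flight that passes exactly through $M\ge2$ given points under speed and acceleration limits. The Dubins TSP asks for the shortest closed curve through the points with curvature at most $1$.

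**Corollary 2.** Both conditional lower bounds of Theorem 1 hold for polynomial-time approximation of the planar double-integrator TSP, the planar Dubins TSP, and the covering of $M$ planar points by lines. The planar double-integrator TSP has a polynomial-time $O(\log M)$-approximation.

*Proof.* See Appendix E. ∎

## VI. Conclusions

We studied how closely an efficient algorithm can approach the smallest staleness bound of range-limited UAV-AFL. Under Assumptions 1 and 2, a factor $O(\log M)$ is achievable. A factor $(\log M)^{1-\epsilon}$ is not, unless NP has randomized quasi-polynomial-time algorithms. These are worst-case statements, and we have neither optimized the constants nor tested the algorithm numerically. Closing the remaining factor $(\log M)^{\epsilon}$ and derandomizing the reduction are left open.

## Appendix A: Proof of Proposition 1

The assumptions follow from (5) and (6). Distinct abscissas give $\mathrm{lc}(P)\le|P|\le G$, so $G^2\le M\le G^3$. Also $\Gamma=G^{14}$, and the upper bound below gives $S^\star=O(G^{15})$.

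*Upper bound.* Choose a minimum line cover in which each line either contains two points of $P$ or is horizontal through one. Each line has the form $y=sx+b$ with $|s|\le G$ and $|b|\le2G^2$.

Fix a smooth function $\psi$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. For one line of the cover, define
$$\gamma(x)=\sum_{i=1}^{G^2}\psi(x-i)\big(G^{-3}s(x-i)+G^{-10}b\big),\qquad0\le x\le G^2+1.$$
Its graph passes through the devices of that line in every copy. Both $\gamma'$ and $\gamma''$ are $O(G^{-2})$. By Lemma 1, the UAV-PS can fly the graph and return to the origin in time $O(G)$.

Do this for every line of the cover, and repeat with a period that is a whole number of slots. Each device is within $v_{\max}\delta_t/2\le\rho$ of a sampled position. Selecting it once per period gives $S^\star\delta_t=O(G\,\mathrm{lc}(P))$.

*Lower bound.* Fix a window of $S$ slots in which every device is selected. Extend it by a time $1/4$, continuing at constant velocity if the flight has ended. Let $T_i$ be $\delta_t$ times the number of slots in the extended window with $\|\mathbf q(k)-(i,0)\|<1/2$. These discs are disjoint, so
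$$\sum_iT_i\le S\delta_t+1/4.$$
We show that $T_i\ge\mathrm{lc}(P)/(4G)$ for each $i$.

Call a slot of the original window a *service slot* if it selects a device of copy $i$. The positions in service slots are within $2G^{-6}$ of one another and of $(i,0)$. For $s=j\delta_t\ge0$, (1) gives
$$\|\mathbf q(k+j)-\mathbf q(k)-s\,\mathbf v(k)\|\le s^2/2. \tag{11}$$
If $\|\mathbf v(k)\|\le1$ in some service slot, the UAV-PS stays in the disc for the next $1/4$ time units. Then $T_i\ge1/4\ge\mathrm{lc}(P)/(4G)$.

Otherwise, group the service slots greedily. Each group starts at the first ungrouped service slot $k$ and contains all service slots less than a time $1/(4G)$ later. The corresponding intervals of duration $1/(4G)$ are disjoint. By the speed limit, the UAV-PS stays in the disc during each of them.

If slot $k+j$ belongs to the group, (11) yields $s/2\le s-s^2/2\le2G^{-6}$. Hence $s^2/2\le8G^{-12}$, and all devices of copy $i$ selected in the group lie within $9G^{-12}$ of one line. The inverse of (5) expands distances by at most $G^{10}$. The corresponding points of $P$ are therefore within $9G^{-2}$ of a line.

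Any three of these points span a triangle of area at most $\frac12(\sqrt2G)(18G^{-2})<\frac12$. Since they are integer points, they are collinear. There must thus be at least $\mathrm{lc}(P)$ groups, which proves the claim.

Summing over the $G^2$ copies gives $S\delta_t\ge G\,\mathrm{lc}(P)/4-1/4\ge G\,\mathrm{lc}(P)/8$. ∎

## Appendix B: Proof of Proposition 2

### 1) Geometry

Suppose that three distinct grid points have collinear images under $\Phi$. The points themselves then lie on a line $\mathbf x+t\mathbf u$. For each $i$, the quadratic $(x_i+tu_i)^2-(x_1+tu_1)^2$ agrees with an affine function at three values of $t$. Thus $u_i^2=u_1^2$, and the line is a diagonal. Conversely, $\Phi$ is affine on every diagonal.

Let $\mathbf z,\mathbf z'$ be differences of lifted grid points. Their entries have absolute value at most $2N^2$, and
$$\det(\Psi\mathbf z,\Psi\mathbf z')=\sum_{i,j}B^{i+2dj}(z_iz'_j-z'_iz_j).$$
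The exponents are distinct, and the coefficients are integers of absolute value at most $8N^4<B$. By considering the lowest nonzero term, the sum vanishes only if all coefficients do. Hence $\Psi$ creates no new collinear triple. The same argument shows that its first coordinate is injective on the lifted grid. The coordinates and the construction time are $N^{O(d^2)}=n^{O(r\log^2r)}$.

Let $\mathcal D$ be the set of diagonals. Each diagonal has at most $N$ grid points. Its first grid point lies on one of $d$ faces determined by its direction, so
$$|\mathcal D|\le JdN^{d-1}. \tag{12}$$

Let $\mathcal C\subseteq\mathcal D$ be a minimum cover of the kept points by diagonals, with ties broken by a fixed rule. A planar line containing at least three points of $P$ corresponds to a diagonal. Any other line can be replaced by at most two diagonals. Therefore
$$|\mathcal C|/2\le\mathrm{lc}(P)\le|\mathcal C|. \tag{13}$$

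Write $\tau=\mathrm{vc}(\mathcal H)$. The diagonals with labels in a minimum vertex cover contain all kept points. By (12),
$$\mathbb E|\mathcal C|\le\tau|\mathcal D|/A\le d\Lambda\tau. \tag{14}$$

### 2) Removing Correlations

Define $X_\ell=*$ if $\ell\in\mathcal C$, and $X_\ell=Y_\ell$ otherwise. Each $X_\ell$ takes at most $n+2$ values. Let $\mathcal D_{\mathbf x}$ be the set of $J$ diagonals through a grid point $\mathbf x$.

Independently of the labels, form $W\subseteq\mathcal D$ by including each diagonal independently with probability $\theta$. Define the observation
$$Z_{\mathbf x}=(W\setminus\mathcal D_{\mathbf x},\ X_{W\setminus\mathcal D_{\mathbf x}}).$$
Put $\theta_0=A^{-6}$. We use $A\ge8$, $J\ge4$ and $Jd\ln(n+2)\le A^2$.

**Lemma 3.** For some $\theta\in[\theta_0,2\theta_0]$,
$$N^{-d}\sum_{\mathbf x}\sum_{\ell\in\mathcal D_{\mathbf x}}\mathsf I(X_\ell;X_{\mathcal D_{\mathbf x}\setminus\{\ell\}}\mid Z_{\mathbf x})\le A^{2-3J}, \tag{15}$$
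$$N^{-d}\sum_{\mathbf x}\sum_{\ell\in\mathcal D_{\mathbf x}}\mathsf I(Y_\ell;Z_{\mathbf x})\le2A^{-4}. \tag{16}$$

*Proof.* Inside an expectation $\mathbb E_W$, information quantities are computed with $W$ fixed. The polynomial
$$\varphi(\theta)=\sum_\ell\mathbb E_W\,\mathsf H(X_\ell\mid X_{W\setminus\{\ell\}})$$
takes values in $[0,|\mathcal D|\ln(n+2)]$ for $0\le\theta\le1$. Differentiating with respect to each inclusion probability gives
$$-\varphi'(\theta)=\sum_{\ell\ne\ell'}\mathbb E_W\,\mathsf I(X_\ell;X_{\ell'}\mid X_{W\setminus\{\ell,\ell'\}}), \tag{17}$$
where the sum is over ordered pairs. By the mean value theorem, some $\theta\in[\theta_0,2\theta_0]$ has $-\varphi'(\theta)\le|\mathcal D|\ln(n+2)/\theta_0$.

Fix $\mathbf x$ and $\ell\in\mathcal D_{\mathbf x}$. List the other diagonals through $\mathbf x$ as $\ell_1,\dots,\ell_{J-1}$. By the chain rule, the summand in (15) equals
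$$\sum_{j=1}^{J-1}\mathbb E_W\,\mathsf I(X_\ell;X_{\ell_j}\mid X_{W\setminus\mathcal D_{\mathbf x}},X_{\ell_1},\dots,X_{\ell_{j-1}}).$$
The event
$$W\cap(\mathcal D_{\mathbf x}\setminus\{\ell,\ell_j\})=\{\ell_1,\dots,\ell_{j-1}\}$$
is independent of $W\setminus\mathcal D_{\mathbf x}$ and has probability at least $\theta_0^{J-2}$. Since mutual information is nonnegative, the $j$th term is at most $\theta_0^{2-J}$ times the $(\ell,\ell_j)$ term of (17).

Two diagonals share at most one point, so each term of (17) is used at most once. By (12), the left side of (15) is at most
$$N^{-d}\,\theta_0^{1-J}\,|\mathcal D|\ln(n+2)\le A^{2+6J}/N=A^{2-3J}.$$

For (16), the labels are independent of one another and of $W$. Hence
$$\sum_\ell\mathsf I(Y_\ell;W,X_W)\le\mathsf I(Y;W,X_W)\le\mathsf H(X_W\mid W)\le\theta|\mathcal D|\ln(n+2).$$
Each $Z_{\mathbf x}$ is a function of $(W,X_W)$, and each diagonal has at most $N$ grid points. The left side of (16) is therefore at most $2\theta_0Jd\ln(n+2)\le2A^{-4}$. ∎

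### 3) Recovering a Vertex Cover

Choose $\mathbf x$ uniformly and independently. Call a pair $(\mathbf x,z)$ *good* if, conditionally on $Z_{\mathbf x}=z$, both of the following hold.

- (a) The relative entropy of the law of $X_{\mathcal D_{\mathbf x}}$ with respect to the product of its marginals is less than $(4A)^{-J}$.
- (b) For every $\ell\in\mathcal D_{\mathbf x}$ and every label $u$, the probability that $Y_\ell=u$ is at least $\pi(u)/2$.

By the chain rule, the mean relative entropy in (a) is at most the left side of (15). Markov's inequality shows that (a) fails with probability at most $(4A)^JA^{2-3J}\le A^{2-J}\le1/64$.

If (b) fails, the conditional law of some $Y_\ell$ is at total variation distance at least $1/(2A)$ from $\pi$. By Pinsker's inequality, its relative entropy with respect to $\pi$ is at least $1/(2A^2)$. By (16), this has probability at most $4A^{-2}\le1/16$. Thus the pair is good with probability at least $1/2$.

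Fix a good pair, and let
$$U_\ell=\{u\in\{0\}\cup[n]:\ \Pr(X_\ell=u\mid z)\ge\pi(u)/4\}.$$
For a label $u\notin U_\ell$, property (b) gives
$$\Pr(Y_\ell=u,\ \ell\in\mathcal C\mid z)=\Pr(Y_\ell=u\mid z)-\Pr(X_\ell=u\mid z)\ge\pi(u)/4.$$
Consequently,
$$\mathbb E\big[\,|\mathcal C\cap\mathcal D_{\mathbf x}|\ \big|\ z\big]\ge\frac14\sum_{\ell\in\mathcal D_{\mathbf x}}\ \sum_{u\notin U_\ell}\pi(u). \tag{18}$$

We claim that the right side is at least $\tau/(8n)$. If $0\notin U_\ell$ for some $\ell$, it is at least $1/8$, which suffices. Otherwise, let $V$ be the set of vertices that are absent from at least $J/2$ of the sets $U_\ell$.

Suppose that an edge $E$ avoids $V$. Each of its $r$ vertices belongs to more than $J/2\ge r$ of the sets $U_\ell$. We can therefore assign the vertices $u\in E$ greedily to distinct diagonals $\ell$ with $u\in U_\ell$. Assign $0$ to the remaining diagonals through $\mathbf x$.

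The resulting value of $X_{\mathcal D_{\mathbf x}}$ has probability at least $(4A)^{-J}$ under the product of the marginals. Its true probability is zero, because it would make $\mathbf x$ a kept point lying on no diagonal of $\mathcal C$. The relative entropy in (a) is then at least
$$-\ln\big(1-(4A)^{-J}\big)\ge(4A)^{-J},$$
a contradiction.

Hence $V$ is a vertex cover. The right side of (18) is at least $\frac14\cdot\tau\cdot\frac J2\cdot\frac1A=\tau/(8n)$, as claimed. Averaging over $\mathbf x$ and $z$ gives
$$N\,\mathbb E|\mathcal C|\ge\sum_{\mathbf x}\mathbb E|\mathcal C\cap\mathcal D_{\mathbf x}|\ge\frac{N^d\tau}{16n},\qquad\text{so}\qquad\mathbb E|\mathcal C|\ge\frac{\Lambda\tau}{16}. \tag{19}$$

### 4) Concentration

Changing one label affects only the points on that diagonal, so it changes $|\mathcal C|$ by at most $1$. The Efron–Stein inequality gives $\mathrm{Var}\,|\mathcal C|\le|\mathcal D|/2$. By Chebyshev's inequality and (12),
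$$\Pr\big(\big||\mathcal C|-\mathbb E|\mathcal C|\big|\ge\Lambda/32\big)\le\frac{512Jdn^2}{N^{d-1}}\le\frac{512A^2}{N}<\frac1{10}.$$
Combining this with (13), (14) and (19) proves (7). ∎

## Appendix C: Proof of Proposition 3

Since $i_*\ge1$, we have $R_i<4v_{\max}^2/a_{\max}$. With Assumption 1, this gives $1\le T(R_i)\le3t_i$. Rounding durations up to whole slots therefore costs only a constant factor. At level $0$, the center of a cell is within $\rho$ of all its devices.

For $i\ge1$, interpolate the points $(x_j,y_j)$ piecewise linearly and extend the two end segments. Let $\gamma$ be the centered moving average of this function over windows of length $\rho$. By (9), $|\gamma'|\le3$, the derivative $\gamma'$ is $3/R_i$-Lipschitz, and $|\gamma(x_j)-y_j|\le\rho$.

A device in a covered cell is at vertical distance at most $10\rho+\rho+\rho+3\rho=15\rho$ from this graph. Fly the $31$ graphs $\gamma+j\rho$ with $|j|\le15$, joined to one another and to the center by straight moves. By Lemma 1, this takes $O(t_i)$ slots. Each covered device is within $\rho/2$ of the continuous flight. It is thus within $\rho/2+v_{\max}/2\le\rho$ of a sampled position. ∎

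## Appendix D: Proof of Proposition 4

Write $v=v_{\max}$ and $a=a_{\max}$, and fix an optimal schedule.

### 1) Elementary Bounds

Consecutive selections of device $m$ are between $c_m+1$ and $S^\star$ slots apart. Hence $S^\star>c_m$.

Take two devices at distance $\Delta$. Serving both within one window requires $vS^\star\ge\Delta-2\rho\ge\Delta/2$. Moreover, some selection of the second device lies between two consecutive selections of the first. Project the trajectory onto the line through the two devices. Between those consecutive selections, it deviates from its linear interpolant by at least $\Delta-2\rho$. By (1), the deviation is at most $a(S^\star)^2/8$. Thus
$$S^\star\ge\frac{\Delta}{2v}\ge\frac{\Delta}{2\rho},\qquad S^\star\ge2\sqrt{\Delta/a}. \tag{20}$$

Interpolate the positions linearly in time and take the centered moving average over one slot. The resulting curve $\tilde{\mathbf q}$ has speed at most $v$ and acceleration at most $a$. It satisfies $\|\tilde{\mathbf q}(k)-\mathbf q(k)\|\le v/4$. During $[1,S^\star]$, it therefore comes within $2\rho$ of every device.

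We repeatedly use the fact that a path of length $L$ comes within $2\rho$ of $O(1+L/R_i)$ squares of level $i$.

### 2) The Tour of the Top Squares

If $R_{i_*}\ge\Delta$, there are at most four top squares, and $R_{i_*}<4\Delta$. The tour takes $O(T(\Delta))=O(S^\star)$ slots by (20).

Otherwise, $v^2/a\le R_{i_*}<\Delta\le2vS^\star$. There are then $O(vS^\star/R_{i_*})$ top squares. Adding detours from $\tilde{\mathbf q}$ to their centers shows that the shortest closed tour has length $O(vS^\star)$. A leg between two centers has length $L\ge R_{i_*}\ge\max\{v,v^2/a\}$, so it takes $O(L/v)$ slots. The total is again $O(S^\star)$.

### 3) Decomposing the Flight

Assume that $i_*\ge1$. By (20), $t_{i_*}\le S^\star$. Cover $[1,S^\star]$ by consecutive time intervals of length $t_{i_*}$, with total length at most $2S^\star$.

An interval of length $t_j$ has level $j$. Call it *fast* if the speed at its left endpoint is at least $8at_j$. Bisect intervals until each is fast or has level $0$, and call the final intervals *leaves*. If $n_j$ is the number of leaves of level $j$, then
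$$\sum_jn_jt_j\le2S^\star. \tag{21}$$

A leaf of level $j<i_*$ has a parent that is not fast. Its speed is thus at most $18at_j$, and its path has length at most $18R_j$. At the top level, either there are at most four squares or the path has length at most $vt_{i_*}\le R_{i_*}$. In every case, a leaf comes within $2\rho$ of $O(1)$ retained squares of its own level.

Consider a fast leaf of level $j$ with initial speed $u$. Its velocity changes by at most $u/8$. One velocity coordinate therefore stays at least $u/2$ in absolute value, while the other stays at most $u$. The path is the graph of a function $\gamma$ over the first coordinate, with
$$|\gamma'|\le2,\qquad|\gamma''|\le\frac{(9u/8)\,a}{(u/2)^3}\le\frac1{R_j}\quad\text{almost everywhere}.$$
Extend $\gamma$ linearly beyond its endpoints.

### 4) A Feasible Solution of (10)

For each leaf of level $j$, consider each square of level $j$ that contains a device within $2\rho$ of its path. If $j=0$, choose the pass of that cell. If $j\ge1$, the leaf is fast. Sample its function $\gamma$ at the cell boundaries of the square and round to multiples of $4^{-j}\rho=\rho^2/R_j$. The resulting sequence satisfies (9).

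A device within $2\rho$ of the path is at vertical distance at most $6\rho$ from the graph. The sampled heights are therefore within $5R_j$ of the center, so the sequence is a pass. It covers the cell of every such device in the square, since $6\rho+2\rho+\rho+\rho/2\le10\rho$.

Set $\xi_p=1$ for all chosen passes. By (21), their cost is $O(S^\star)$.

For $i<i_*$, set $z_Q=1$ if the level-$i$ square $Q$ contains a device within $2\rho$ of a leaf of level at most $i$. Set all other variables to zero. To check feasibility, take a device in a given cell and a leaf of level $j$ that comes within $2\rho$ of it. The corresponding pass satisfies the first constraint and the constraints with $i(Q)<j$. For $i(Q)\ge j$, we have $z_Q=1$.

The leaves of level at most $i$ form at most $1+\sum_{j>i}n_j$ runs of consecutive intervals. Their total path length is at most $18\sum_{j\le i}n_jR_j$. Hence the cost of the variables $z_Q$ is at most a constant times
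$$\sum_{i<i_*}t_i\Big(1+\sum_{j>i}n_j+\sum_{j\le i}n_j4^{j-i}\Big)\le t_{i_*}+3\sum_jn_jt_j=O(S^\star).\qquad∎$$

## Appendix E: Proof of Corollary 2

*Lower bounds.* For line covering, omit Proposition 1 from the proof of Theorem 1.

For the double integrator, use the layout (5) with $a_{\max}=1$ and $v_{\max}=G$. The flight in Appendix A passes exactly through all devices. Inequality (11) also holds in continuous time, so the lower bound applies with visit times in place of service slots. The optimal period is therefore $\Theta(G\,\mathrm{lc}(P))$.

For the Dubins problem, use a single copy from (5). Parametrize a tour by arc length, so that its speed is $1$ and its acceleration is at most $1$. The calculation following (11) is valid for $s\le1$. It shows that the points visited on any arc of length $1$ are collinear. The tour thus has length at least $\mathrm{lc}(P)-1$, and as a closed curve of curvature at most $1$ it also has length at least $2\pi$. Conversely, any two positions and headings at bounded distance can be joined by a curve of bounded length and curvature at most $1$. Traversing the lines of a minimum cover one after another gives length $O(\mathrm{lc}(P))$.

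In both cases, the proof of Theorem 1 now applies.

*Upper bound.* Choose a rational cell side $\rho$ between $1/8$ and $1/4$ of the least distance between the points. Each cell contains one point, $\Delta\ge4\rho$, and the number of levels is polynomial in the input length. A pass of level $0$ is now a stop at the point of the cell.

For $i\ge1$, redefine a horizontal pass as a sequence of points of the square with increasing abscissas. Its chord slopes must be at most $2$ in absolute value. For adjacent gaps of widths $h$ and $h'$, the chord slopes must differ by at most $(h+h')/R_i$. The pass covers the cells of its points. Vertical passes are symmetric. These passes are paths in acyclic graphs on points and pairs of points, so (10) and the greedy steps take polynomial time.

To fly a pass, give each point the chord slope of its shorter adjacent gap, or slope $0$ if the pass has one point. Use cubic Hermite interpolation, extended linearly across the square. On a gap of width $h$, both end slopes differ from the chord slope by at most $2h/R_i$. Hence $\gamma''=O(1/R_i)$ and $\gamma'=O(1)$, and Lemma 1 gives time $O(t_i)$.

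The points visited during a fast leaf lie on a graph with $|\gamma'|\le2$ and $|\gamma''|\le1/R_j$. Within each square of its level, they therefore form a pass. Appendix D now applies to an optimal periodic flight, with exact visits in place of approaches within $2\rho$. Assumption 1 is not needed, since it served only to handle slots and to bound the size of the earlier state graphs. When $i_*=0$, the stop in each cell costs at most a constant times one leg of the tour. The proof of Theorem 2 then gives the ratio $O(\log M)$. ∎
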